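\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Oas}{\cO_{a.s.}}
\newcommand{\tPsi}{\tilde\Psi}
\newcommand{\1}[1]{\mathbf{1}\{#1\}}
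\allowdisplaybreaks

\begin{document}

\title{The autoregression bootstrap for functional kernel estimates:\\ almost sure consistency in infinite dimensions\\ and under a dominating bias}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the autoregression bootstrap for the kernel estimator in a nonlinear functional autoregression. Krebs and Franke (2018) proved its consistency in probability. They impose conditions on the random estimation errors, and small ball assumptions which, as we show, force the state space to be finite-dimensional. We prove that their procedure is consistent almost surely, without conditions on the estimation errors and under a small ball assumption which admits infinite-dimensional Gaussian innovations. We then show that, with a sufficiently accurate pilot estimate, the small ball probabilities need not factorize and the bootstrap reproduces the bias even if it dominates the standard deviation. We construct such a pilot for operators which are Lipschitz continuous in a weak seminorm.\medskip\\
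\noindent {\bf Keywords:} Autoregression bootstrap; Functional time series; Functional kernel regression; Small ball probabilities; $U$-statistics

\noindent {\bf MSC 2020:} Primary: 62M10, 62G09; Secondary: 62R10, 62G20
\end{abstract}

\section{Introduction}
Many time series consist of curves, such as daily profiles of electricity demand. Their linear theory is well developed since the monograph of Bosq (2000). Much less is known about inference in the nonlinear model
\begin{align}\label{Eq:Model}
X_t=\Psi(X_{t-1})+\eps_t,\quad t\in\mathbb Z,
\end{align}
where the observations and the i.i.d.\ innovations lie in a Hilbert space. We estimate $\Psi(x)$ by a kernel smoother with bandwidth $h$, as in Ferraty and Vieu (2006). The law of the estimation error is approximated by the autoregression bootstrap, which runs \eqref{Eq:Model} with a pilot estimate of $\Psi$ and resampled residuals.

Most bootstrap results for functional kernel estimates keep the regressors fixed. Ferraty et al.\ (2010, 2012) treat independent data, Zhu and Politis (2017) strongly mixing autoregressions, and Krebs (2018) stationary ergodic data. Franke and Nyarige (2019) study the recursive scheme for linear functional models. For real-valued nonlinear models, Franke et al.\ (2002) and Politis and Wu (2023) analyze it after smoothing the residual distribution.

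The closest result is Theorem 3.1 of Krebs and Franke (2018), which is, to our knowledge, the only one on the recursive scheme for functional kernel estimates. It states that the bootstrap law converges in probability to the Gaussian limit of the estimator. It assumes a covering condition (A6) for a random set and a mixing condition (A7) between innovations and estimation errors; neither is verified for any model. It also needs a truncation sequence with three further properties, whose existence is shown for curves on an interval. The bandwidth is restricted so that the bias is at most of the order of the standard deviation. Finally, we show in Proposition~\ref{P:KF} that its small ball assumptions can hold only in finite dimensions. Aza\"is and Fort (2013) made a similar observation about a related assumption.

This paper makes two contributions. Theorem~\ref{T:Kernel} concerns the procedure of Krebs and Franke. It gives almost sure consistency under deterministic conditions on the model and the tuning parameters. These follow from a part of their assumptions, and they also hold for nonlinear models with infinite-dimensional Gaussian innovations. The point of the proof is that the \emph{stochastic} error of an oversmoothed pilot is much smaller than $h$. Up to a negligible term, each residual is therefore an innovation plus a predictable shift.

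Theorem~\ref{T:General} removes both the factorization of the small ball probability and the restriction on the size of the bias, at the price of a more accurate pilot. Here we do not approximate the bootstrap transition probabilities. Instead, we write the probability that the bootstrap series visits the ball around $x$ as a $V$-statistic of slowly growing order in the innovations and bound its relative error. Schick and Wefelmeyer (2004) used $U$-statistics of growing order to estimate invariant laws of linear processes. We also use $m$-dependent approximations as in H\"ormann and Kokoszka (2010), and the coupling in the Mallows metric of Franke et al.\ (2002) and Krebs and Franke (2018).

Section~\ref{S:Notation} describes the model and the algorithm. Section~\ref{S:Main} states the assumptions and the results. The theorems are proved in Section~\ref{S:Proofs}, and their assumptions are verified in Appendix~\ref{S:App}.

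\section{General notation and framework}\label{S:Notation}
Let $\cH$ be a separable real Hilbert space with norm $\|\cdot\|$ and closed balls $U(y,r)$. We assume the following throughout. The operator $\Psi\colon\cH\to\cH$ is Lipschitz with constant $L\in(0,1)$. The $\eps_t$ are i.i.d.\ with law $G$, mean zero and covariance operator $\cC$, and $\|\eps_t\|$ has an exponential moment, i.e., $\E\exp(c\|\eps_t\|)<\infty$ for some $c>0$. The kernel $K$ vanishes outside $[0,1]$ and is nonincreasing and Lipschitz on $[0,1]$, with $K(0)=1$ and $K(1)>0$.

The stationary solution of \eqref{Eq:Model} is ergodic and adapted to $\cF_t=\sigma(\eps_s:s\le t)$. Moreover, $\|X_t\|\le\sum_{j\ge0}L^j(\|\Psi(0)\|+\|\eps_{t-j}\|)$ has an exponential moment. We write $\mu$ for the law of $X_t$ and set
\[
F_y(r)=\mu(U(y,r)),\qquad Q(r)=\sup_{y\in\cH}G(U(y,r)).
\]
We fix a point $x$ in the support of $\mu$ and a bandwidth $h=h_n\to0$. Given $X_0,\ldots,X_{n+1}$, the kernel estimator is
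\[
\hat\Psi_h(y)=\frac{\sum_{t=1}^nK(\|X_t-y\|/h)\,X_{t+1}}{\sum_{t=1}^nK(\|X_t-y\|/h)},\qquad 0/0:=0.
\]
The bootstrap requires a pilot estimate $\tPsi\colon\cH\to\cH$ and an index set $\cI_n\subseteq\{1,\ldots,n\}$.

\begin{algorithm}[Autoregression bootstrap]\label{Alg}\
\begin{itemize}\setlength\itemsep{0em}
\item[(1)] For $j\in\cI_n$ set $\hat\eps_j=X_j-\tPsi(X_{j-1})$ and $\eps'_j=\hat\eps_j-|\cI_n|^{-1}\sum_{i\in\cI_n}\hat\eps_i$.
\item[(2)] Draw $J_1,\ldots,J_{n+1}$ independently and uniformly from $\cI_n$. Set $\eps^*_t=\eps'_{J_t}$, $X^*_0=X_0$ and $X^*_t=\tPsi(X^*_{t-1})+\eps^*_t$.
\item[(3)] Compute the kernel estimator $\hat\Psi^*_h(x)$ from $X^*_0,\ldots,X^*_{n+1}$.
\end{itemize}
\end{algorithm}

We write $\p^*$, $\E^*$ and $\cL^*$ for probability, expectation and law given the data. With $\Delta(y)=K(\|y-x\|/h)$, define
\begin{align*}
k_n&=nF_x(h), & \gamma_n&=1+h\sqrt{k_n},\\
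s_n&=\frac{\sqrt n\,\E\Delta(X_0)}{(\E\Delta(X_0)^2)^{1/2}}, & B_n&=\frac{\E[\Delta(X_0)(\Psi(X_0)-\Psi(x))]}{\E\Delta(X_0)}.
\end{align*}
So $k_n$ is the expected number of observations used by the estimator and $B_n$ is its bias. We have $K(1)\sqrt{k_n}\le s_n\le\sqrt{k_n}$ and $\|B_n\|\le h$. The statistics of interest are
\[
T_n=s_n(\hat\Psi_h(x)-\Psi(x)),\qquad T_n^*=s_n(\hat\Psi^*_h(x)-\tPsi(x)).
\]

We denote the centered Gaussian law with covariance $\cC$ by $\fG(0,\cC)$. The Mallows metric is $\mathrm d_2$; convergence in $\mathrm d_2$ is equivalent to weak convergence together with uniform integrability of $\|\cdot\|^2$ (Bickel and Freedman, 1981). $N(r,S)$ is the least number of balls $U(y,r)$, $y\in S$, which cover $S$. The constants $c,C$ may change from line to line. We write $Z_n=\Oas(a_n)$ if there is a nonrandom $C$ such that, almost surely, $\|Z_n\|\le Ca_n$ for all large $n$.

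\section{Asymptotic normality}\label{S:Main}
We begin with the oversmoothed kernel pilot. Let $\cE\subseteq\cS\subseteq\cH$ be separable Banach spaces with continuous embeddings. The curves lie in $\cS$, while $\cE$ only has to contain $x$ and the range of $\Psi$. Let $\cU(r)=\{y\in\cS:\|y\|_\cS\le r\}$ and let $\cE_1$ be the unit ball of $\cE$. Choose $r_n\to\infty$ with $r_n\le\log n$, and a bandwidth $b\to0$ with $b>h$. Set $\cW_n=\cU(r_n)\cup U(x,h)$ and
\begin{align}\label{Eq:KernelPilot}
\tPsi(y)=\begin{cases}\hat\Psi_b(y)&\text{if }y\in\cW_n,\\ \overline X_n=n^{-1}\sum_{t=1}^nX_t&\text{otherwise,}\end{cases}
\qquad \cI_n=\{1\le j\le n:X_{j-1}\in\cU(r_n)\}.
\end{align}
In the setting of Krebs and Franke, $\cW_n=\cU(r_n)$ for large $n$, and this is their procedure. The population version of the pilot is
\[
\Psi_b(y)=\E[K(\|X_0-y\|/b)\Psi(X_0)]\,\big/\,\E K(\|X_0-y\|/b).
\]
Put $\cV_n=\cW_n\cap\cU(\log^2n)$ and $p_n=\inf_{y\in\cV_n}F_y(b)$. The assumptions are as follows.

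\begin{itemize}
\item[(B1)] $x\in\cE$, $\Psi$ is Lipschitz as a map from $\cH$ to $\cE$, and $\|\eps_t\|_\cS$ has an exponential moment.
\item[(B2)] There are a Borel measure $\nu$ on $\cH$, with $\phi(r):=\nu(U(0,r))\in(0,\infty)$ for $r>0$, and a bounded continuous $f\colon\cE\to[0,\infty)$ such that for each $y\in\cE$
\[
\phi(r)^{-1}\sup_{S\subseteq U(0,r)}|G(y'+S)-f(y)\nu(S)|\to0\quad\text{as }r\to0\text{ and }y'\to y\text{ in }\cE.
\]
Moreover, $Q(r)=\cO(\phi(r))$ as $r\to0$, and $f_X(x):=\E f(x-\Psi(X_0))>0$.
\item[(B3)] $k_n/\log n\to\infty$, $h\sqrt{k_n}=\cO(1)$ and $\sqrt{k_n}\sup_{y\in U(x,h)}\|\Psi_b(y)-\Psi(y)\|\to0$.
\item[(B4)] There are $\delta_n=o(h)$ and $\eta_n\ge n^{-C}$ such that
\begin{itemize}
\item[(i)] $\phi(h+c\delta_n)/\phi(h-c\delta_n)\to1$ and $\log N(\delta_n,cr_n\cE_1)=o(k_n)$ for each $c>0$;
\item[(ii)] $\eta_n=\cO(b\delta_n)$, $\ \sup_{y\in\cV_n}\p(|\,\|X_0-y\|-b\,|\le3\eta_n)=\cO(p_n\delta_n)$ and
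\[
(\log N(\eta_n,\cV_n)+\log n)\log n=\cO(np_n\delta_n^2).
\]
\end{itemize}
\end{itemize}

Condition (B2) is a factorization of the small ball probability, required only for shifts in $\cE$. The innovations need not belong to $\cE$, and this is what makes infinite dimensions possible. By dominated convergence, (B2) implies $F_x(r)\sim f_X(x)\phi(r)$. The last part of (B3) holds in particular if $b\sqrt{k_n}\to0$. Condition (B4)(ii) will show that the stochastic error of the pilot is of order $\delta_n$, and (B4)(i) that such an error is harmless.

\begin{theorem}\label{T:Kernel}
Assume (B1)--(B4) and run Algorithm~\ref{Alg} with \eqref{Eq:KernelPilot}. Then
\begin{align}\label{Eq:Main}
\cL(T_n-s_nB_n)\Rightarrow\fG(0,\cC)\quad\text{and}\quad\cL^*(T^*_n-s_nB_n)\Rightarrow\fG(0,\cC)\ \text{ almost surely.}
\end{align}
Consequently, $\sup_F|\E^*F(T^*_n)-\E F(T_n)|\to0$ a.s., where $F$ ranges over the $1$-Lipschitz functionals on $\cH$ bounded by $1$. For each $v\in\cH$ with $\langle\cC v,v\rangle>0$,
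\[
\sup_{z\in\R}\Big|\p^*\big(\langle\hat\Psi^*_h(x)-\tPsi(x),v\rangle\le z\big)-\p\big(\langle\hat\Psi_h(x)-\Psi(x),v\rangle\le z\big)\Big|\to0\quad a.s.
\]
\end{theorem}

We compare this with Krebs and Franke (2018), whose labels (A1)--(A7) we keep. The parts of their assumptions which we use are restated in the appendix. We take the limit $L^*$ of $h\sqrt{n\phi(h)}$ in their (A5) to be positive, as is implicit in their appendix.

\begin{proposition}\label{P:KF}
Assume their conditions (A1)--(A3) and (A5), and that $\|\eps_t\|$ has an exponential moment. Then their state space $\cS$ is finite-dimensional; if their (A4)(ii) holds too, it consists of constant functions. With $\cE=\cS=\cH$ as sets, Conditions (B1)--(B4) hold for every $r_n$ which tends to infinity slowly enough, and $s_nB_n\to0$.
\end{proposition}

In this setting $s_n^2\sim n\phi(h)f_X(x)M_1^2/M_2$, with their kernel constants $M_1,M_2$. So their conclusion holds almost surely, with a centered limit and for a domain of any dimension. Conditions (A4)(i), (A6) and (A7) and their three conditions on $r_n$ are not needed.

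\vspace{1em}
We turn to general innovations and larger bandwidths. Let $n_0=\lfloor n/2\rfloor$. Now let the pilot $\tPsi$ and a Borel set $\cW_n\subseteq\cH$ be computed measurably from $X_0,\ldots,X_{n_0}$, and take
\begin{align}\label{Eq:Split}
\cI_n=\{n_0<j\le n:X_{j-1}\in\cW_n\}.
\end{align}
The estimator $\hat\Psi_h(x)$ still uses the whole sample. In place of (B1)--(B4) we assume the following, for deterministic $\delta_n\ge n^{-1/2}\log n$ and $\pi_n\ge0$.

\begin{itemize}
\item[(C1)] Almost surely, for all large $n$, the pilot $\tPsi$ is $L$-Lipschitz on $\cH$,
\[
U(x,h)\subseteq\cW_n,\quad\sup_{y\in\cW_n}\|\tPsi(y)-\Psi(y)\|\le\delta_n,\quad\mu(\cH\setminus\cW_n)\le\pi_n\quad\text{and}\quad|\cI_n|\ge n/4.
\]
\item[(C2)] With $\ell_n=\log(\delta_n^{-1}\log n)$, we have $(k_n^{-1}+h^2)\,\ell_n\log n\to0$ and, for each $c>0$,
\[
\gamma_n\Big\{\frac{\delta_n}h+\frac{F_x(h+c\delta_n)-F_x(h-c\delta_n)}{F_x(h)}+\frac{\ell_n\pi_nQ(2h)}{F_x(h)}\Big\}\to0.
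\]
\end{itemize}

The second term in the braces requires that an error of size $\delta_n$ moves few observations across the boundary of $U(x,h)$. The third requires that few visits to this ball are preceded by a state at which the pilot is inaccurate. No density, factorization or mixing property is assumed, and $h\sqrt{k_n}$ may tend to infinity.

\begin{theorem}\label{T:General}
Assume (C1) and (C2) and run Algorithm~\ref{Alg} with \eqref{Eq:Split}. Then all conclusions of Theorem~\ref{T:Kernel} hold.
\end{theorem}

Both laws in \eqref{Eq:Main} are centered at the same vector. So the bootstrap reproduces the bias up to $o(s_n^{-1})$ even if $s_n\|B_n\|\to\infty$.

A pilot satisfying (C1) is available if $\Psi$ is Lipschitz in a weak seminorm, which is a common assumption in functional regression. Suppose that, for a known compact linear operator $A$ on $\cH$ with $\|A\|\le1$ and a known $L<1$,
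\begin{align}\label{Eq:Weak}
\|\Psi(y)-\Psi(y')\|\le L\|A(y-y')\|,\qquad y,y'\in\cH.
\end{align}

\begin{proposition}\label{P:Pilot}
Assume \eqref{Eq:Weak}. Let $n^{-1/2}\log n\le\theta_n\le1$ and
\[
\pi_n=9\,N\big(\theta_n,A\,U(0,\log^2n)\big)\,\frac{\log^3n}{n\theta_n^2}.
\]
If $\pi_n\to0$ and $\inf_{y\in U(x,h)}\p(\|A(X_0-y)\|\le\theta_n)>\pi_n$ for large $n$, then the Lipschitz fit to local averages constructed in the appendix satisfies (C1) with $\delta_n=15\theta_n$.
\end{proposition}

Finally, we apply both theorems in infinite dimensions. Let $G$ be Gaussian, and let $\cC$ have an orthonormal eigenbasis $(e_j)$ with nonincreasing eigenvalues $\lambda_j\asymp j^{-2\beta}$, $\beta>1$. Write $\cH^s$ for the space with squared norm $\sum_jj^{2s}\langle y,e_j\rangle^2$, and $P_D$ for the projection onto the span of $e_1,\ldots,e_D$. As $F_x$ is continuous, we may specify $h$ through $k_n$.

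\begin{corollary}\label{C:Gauss}\
\begin{itemize}
\item[(i)] Let $x\in\cH^{2\beta}$ and let $\Psi$ be Lipschitz from $\cH$ to $\cH^{2\beta}$. Let $b=(\log n)^{-\vartheta}$ with $1/2<\vartheta<\beta-1/2$, and let $k_n/\log n\to\infty$ and $b^2k_n\to0$. Then Theorem~\ref{T:Kernel} applies with $r_n=\log\log n$ and $\cS=\cH^s$, for $s<\beta-1/2$ close enough to $\beta-1/2$.
\item[(ii)] Assume \eqref{Eq:Weak}, with $\|A(I-P_D)\|=\cO(D^{-\sigma})$ for every $\sigma>0$, and let $x-\Psi(y_0)\in\cH^\beta$ for some $y_0\in\cH$. Let $(\log n)^{c_1}\le k_n\le(\log n)^{c_2}$ for arbitrary $1<c_1<c_2<\infty$. Then Theorem~\ref{T:General} applies to the pilot of Proposition~\ref{P:Pilot} with $\theta_n=(\log n)^{-c_3}$, for $c_3$ large enough. This includes cases with $s_n\|B_n\|\to\infty$.
\end{itemize}
\end{corollary}

Part (i) covers all contractions $\Psi=\cC\circ\Psi_0$ with a Lipschitz map $\Psi_0\colon\cH\to\cH$. Suzuki and Terada (2026) prove exponential mixing for operators of this form; we do not use their result. In part (ii) the range of $\Psi$ need not lie in the Cameron--Martin space $\cH^\beta$, so the transition laws may be mutually singular.

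\section{Technical results}\label{S:Proofs}
We collect the three averages which enter the estimator in one bounded function with values in $\R^2\oplus\cH$,
\[
g_n(y)=\big(\Delta(y),\ \Delta(y)^2,\ h^{-1}\Delta(y)(\Psi(y)-\Psi(x))\big).
\]
For a process $Z$ and for $0<\rho\le h$, set
\begin{align*}
\Lambda_n(Z)&=\frac{\gamma_n}{k_n}\Big\|\sum_{t=1}^n\big(g_n(Z_t)-\E g_n(X_0)\big)\Big\|,\\
\chi_\rho(y)&=\frac\rho h\,\1{\|y-x\|\le h+\rho}+\1{|\,\|y-x\|-h\,|\le\rho}.
\end{align*}
The function $g_n$ is $(C/h)$-Lipschitz on $U(x,h)$ and vanishes elsewhere. Hence
\begin{align}\label{Eq:Perturb}
\|g_n(y)-g_n(y')\|\le C\chi_\rho(y')\quad\text{and}\quad\chi_\rho(y)\le\chi_{2\rho}(y')\qquad\text{if }\|y-y'\|\le\rho\le h/2.
\end{align}
For a map $\Gamma\colon\cH\to\cH$, let $\Phi_\Gamma(z_1,\ldots,z_m)=y_m$, where $y_0=0$ and $y_i=\Gamma(y_{i-1})+z_i$. The sequence $Y_t=\Phi_\Psi(\eps_{t-m+1},\ldots,\eps_t)$ is $m$-dependent and
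\begin{align}\label{Eq:mdep}
\|X_t-Y_t\|\le L^m\|X_{t-m}\|.
\end{align}

We start with a concentration inequality. Fix a constant $c_0$. We say that a random element $Z$ of a separable Hilbert space has \emph{size} $p$ if $\E\|Z\|^j\le p\,j!\,c_0^j$ for all $j\ge2$.

\begin{lemma}\label{L:Bernstein}
Let $u\ge2$ and $1\le m\le N$. Each of the following has norm at most $C(\sqrt{Npmu}+mu)$ with probability at least $1-e^{-u}$, where $C$ depends only on $c_0$.
\begin{itemize}\setlength\itemsep{0em}
\item[(i)] $\sum_{t=1}^N(Z_t-\E[Z_t|\mathcal G_{t-1}])$, if $Z_t$ is adapted to $(\mathcal G_t)$ and has size $p$ given $\mathcal G_{t-1}$. Here $m=1$.
\item[(ii)] $\sum_{t=1}^N(Z_t-\E Z_t)$, if the $Z_t$ are $m$-dependent and have size $p$.
\item[(iii)] $N(V-\E V)$, if $\xi_1,\ldots,\xi_N$ are i.i.d., $\psi(\xi_1,\ldots,\xi_m)$ has size $p$, and $V$ is the average of $\psi(\xi_{i_1},\ldots,\xi_{i_m})$ over all tuples of distinct indices.
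\end{itemize}
\end{lemma}
\begin{proof}
We use Theorem 3.3 of Pinelis (1994). If martingale differences $d_t$ in a Hilbert space satisfy $\sum_t\E[\|d_t\|^j|\mathcal G_{t-1}]\le j!\,a^{j-2}v/2$ for all $j\ge2$, then $\p(\|\sum_td_t\|\ge z)\le2\exp(-z^2/(2v+2az))$. By integration, the sum in (i) has $L^u$-norm at most $C(\sqrt{Npu}+u)$.

The sum in (ii) splits into $m+1$ sums of at most $2N/m$ independent terms. In (iii), $V$ is an average, over all permutations of the $\xi_i$, of means of $\lfloor N/m\rfloor$ independent terms (Hoeffding, 1963). In both cases Minkowski's inequality bounds the $L^u$-norm by $C(\sqrt{Npmu}+mu)$. Markov's inequality concludes the proof.
\end{proof}

The next lemma reduces both theorems to the convergence of $\Lambda_n$.

\begin{lemma}\label{L:CLT}
Let $k_n\to\infty$. For each $n$ let $Z_{t+1}=\Gamma_n(Z_t)+\xi_{t+1}$, where the $\xi_t$ are i.i.d., centered and independent of $Z_0$, and $\mathrm d_2(\cL(\xi_1),G)\to0$. Suppose that $\Lambda_n(Z)\to0$ in probability. Suppose also that $\|\Gamma_n-\Psi\|$ is bounded by a deterministic $o(k_n^{-1/2})$ at $x$ and at all $Z_t\in U(x,h)$. Then
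\[
s_n\Big(\frac{\sum_{t=1}^n\Delta(Z_t)Z_{t+1}}{\sum_{t=1}^n\Delta(Z_t)}-\Gamma_n(x)-B_n\Big)\Rightarrow\fG(0,\cC).
\]
\end{lemma}
\begin{proof}
The first two components of $g_n$ give $\sum_t\Delta(Z_t)^j=n\E\Delta(X_0)^j(1+o_p(\gamma_n^{-1}))$ for $j=1,2$. By the third component and $\|B_n\|\le h$, the weighted mean of $\Psi(Z_t)-\Psi(x)$ is $B_n+o_p(h/\gamma_n)$. Since $s_nh\le\gamma_n$ and $s_n\le\sqrt{k_n}$, the statistic equals
\[
(1+o_p(1))\sum_{t=1}^nw_t\xi_{t+1}+o_p(1),\qquad w_t=\Delta(Z_t)\,(n\E\Delta(X_0)^2)^{-1/2}.
\]
Here $\max_tw_t\le Ck_n^{-1/2}$ and $\sum_tw_t^2\to1$ in probability. Replace $w_t$ by zero as soon as $\sum_{i\le t}w_i^2>2$. This changes the sum with probability tending to zero and gives a martingale $M_n$.

For $v\in\cH$, the conditional variance of $\langle M_n,v\rangle$ tends to $\langle\cC v,v\rangle$ in probability. Lindeberg's condition holds because $\|\xi_1\|^2$ is uniformly integrable in $n$. So the martingale central limit theorem gives the limit of each projection. If $P_D$ projects onto the first $D$ vectors of an orthonormal basis, then $\limsup_n\E\|(I-P_D)M_n\|^2\le2\E\|(I-P_D)\eps_0\|^2$, which tends to zero as $D\to\infty$. Hence $M_n$ converges weakly in $\cH$.
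\end{proof}

\begin{lemma}\label{L:Mallows}
Suppose that $\{j\in\cI_n\}\in\cF_{j-1}$ for all $j$ and that, almost surely, $|\cI_n|\ge n/4$ for large $n$ and $\max_{j\in\cI_n}\|\hat\eps_j-\eps_j\|\to0$. Then
\[
|\cI_n|^{-1}\sum_{j\in\cI_n}\eps_j=\Oas\big(\sqrt{n^{-1}\log n}\big)\quad\text{and}\quad\mathrm d_2(\cL^*(\eps_1^*),G)\to0\ \ a.s.
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{L:Bernstein}(i) with $u=2\log n$ to $\1{j\in\cI_n}\eps_j$, and use the Borel--Cantelli lemma. This gives the first claim. The same argument for a countable convergence-determining class of bounded functions shows that the empirical law of $(\eps_j)_{j\in\cI_n}$ converges weakly to $G$ a.s. This law is at most four times the empirical law of $\eps_1,\ldots,\eps_n$. By the strong law of large numbers $\|\cdot\|^2$ is therefore uniformly integrable, and the convergence holds in $\mathrm d_2$. Finally, $\max_{j\in\cI_n}\|\eps'_j-\eps_j\|\to0$ a.s.
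\end{proof}

The following lemma shows that the kernel pilot is almost deterministic. It replaces (A6) and (A7).

\begin{lemma}\label{L:Pilot}
Under (B1) and (B4), uniformly in $y\in\cV_n$,
\[
\hat\Psi_b(y)-\Psi_b(y)=\Oas(\delta_n),\qquad\|\hat\Psi_b(y)\|_\cS=\Oas(1+\|y\|).
\]
Moreover, $\overline X_n-\E X_0=\Oas(\delta_n)$.
\end{lemma}
\begin{proof}
Choose $m=\cO(\log n)$ with $nL^m\le\eta_n$. By \eqref{Eq:mdep}, $\|X_t-Y_t\|\le\eta_n$ outside an event of probability $\cO(e^{-cn})$. This is $\cO(p_n\delta_n)$, since (B4)(ii) implies $p_n\delta_n\ge c/n$. Define
\[
H_y(z,e)=K(\|z-y\|/b)\,\big(1,\ \|e\|_\cS,\ \Psi(z)-\Psi(y)+e\big)\in\R^2\oplus\cH.
\]
Let $\{y_i\}\subseteq\cV_n$ be a minimal $\eta_n$-net. If $\|y-y_i\|\le\eta_n$ and $\|X_t-Y_t\|\le\eta_n$, then $\|H_y(X_t,\eps_{t+1})-H_{y_i}(Y_t,\eps_{t+1})\|\le CW_{t,i}$, where
\[
W_{t,i}=(1+\|\eps_{t+1}\|_\cS)\Big(\frac{\eta_n}b\1{\|Y_t-y_i\|\le b}+\1{|\,\|Y_t-y_i\|-b\,|\le2\eta_n}\Big).
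\]
By (B4)(ii), $\E W_{t,i}=\cO(\delta_nF_{y_i}(b))$ and $F_{y_i}(b)=F_y(b)(1+\cO(\delta_n))$. Both $W_{t,i}$ and $H_{y_i}(Y_t,\eps_{t+1})$ are $m$-dependent and have size $CF_{y_i}(b)$.

Apply Lemma~\ref{L:Bernstein}(ii) with $u=\log N(\eta_n,\cV_n)+2\log n$, so that $mu=\cO(np_n\delta_n^2)$. By a union bound and the Borel--Cantelli lemma, both centered sums are $\Oas(n\delta_nF_{y_i}(b))$ uniformly in $i$. Consequently, uniformly in $y\in\cV_n$,
\[
n^{-1}\sum_{t=1}^nH_y(X_t,\eps_{t+1})=\E H_y(X_0,\eps_1)+\Oas(\delta_nF_y(b)).
\]
The first component of the expectation is at least $K(1)F_y(b)$. Dividing the third component by the first gives the first claim. Dividing the second by the first shows that the weighted mean of $\|\eps_{t+1}\|_\cS$ is $\Oas(1)$. This gives the second claim, because $\|\Psi(X_t)\|_\cS\le C(1+\|y\|)$ whenever $\|X_t-y\|\le b$. The last claim follows from Lemma~\ref{L:Bernstein}(ii) applied to $Y_t$ with $p=1$, since $\log^2n=\cO(n\delta_n^2)$.
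\end{proof}

\begin{proposition}\label{P:AveragesB}
In the setting of Theorem~\ref{T:Kernel}, $\Lambda_n(X)\to0$ in probability. Almost surely, $\mathrm d_2(\cL^*(\eps^*_1),G)\to0$ and $\Lambda_n(X^*)\to0$ in $\p^*$-probability.
\end{proposition}
\begin{proof}
Here $\gamma_n$ is bounded and $k_n\sim nf_X(x)\phi(h)$. Let $\rho=c\delta_n$, with a large nonrandom constant $c$.

\emph{Step 1: one transition.} For a function $\psi$ put $\bar\psi(z)=\E\psi(z+\eps_0)$. Let $I_n=\int g_n(x+w)\,\nu(\mathrm dw)$ and
\[
R_n(z',z)=\phi(h)^{-1}\big(\|\bar g_n(z')-f(x-z)I_n\|+\bar\chi_{2\rho}(z')\big),\qquad z,z'\in\cE.
\]
This is uniformly bounded, because $Q(h+2\rho)=\cO(\phi(h))$. The variable $z'+\eps_0-x$ has law $G(x-z'+\cdot)$, and $\int\chi_{2\rho}(x+w)\,\nu(\mathrm dw)=o(\phi(h))$ by (B4)(i). Hence (B2) gives $R_n(z',z)\to0$ as $n\to\infty$ and $z'\to z$. As $f$ is continuous, a subsequence argument shows for each compact $\mathcal K\subseteq\cE$ that
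\begin{align}\label{Eq:Flat}
\lim_{\tau\to0}\limsup_{n\to\infty}\ \sup\{R_n(z',z):z\in\mathcal K,\ \|z'-z\|_\cE\le\tau\}=0.
\end{align}
By dominated convergence,
\begin{align}\label{Eq:MeanB}
\E g_n(X_0)=f_X(x)I_n+o(\phi(h)).
\end{align}
Together with the ergodic theorem, it also gives $\sum_t\bar g_n(\Psi(X_{t-1}))=nf_X(x)I_n+o_p(k_n)$. The martingale $\sum_t(g_n(X_t)-\bar g_n(\Psi(X_{t-1})))$ has second moment $\cO(k_n)$. Thus $\Lambda_n(X)\to0$.

\emph{Step 2: stability and coupling.} The ergodic theorem gives $|\cI_n|/n\to1$ a.s. By Lemma~\ref{L:Pilot}, $\tPsi-\Psi=\Oas(b)$ uniformly on $\cV_n$, so Lemma~\ref{L:Mallows} applies. The rest of this step holds almost surely for large $n$.

Each value of $\tPsi$ is zero or a convex combination of observations. So on every bootstrap path
\begin{align}\label{Eq:Range}
\|X^*_t\|_\cS\le5\max_{0\le j\le n+1}\|X_j\|_\cS\le\log^2n.
\end{align}
In particular, $X^*_t\in\cW_n$ implies $X^*_t\in\cV_n$. As $\|\overline X_n\|_\cS$ is bounded, Lemma~\ref{L:Pilot} yields
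\[
\|\tPsi(y)\|\le L\|y\|+C,\qquad\|\tPsi(y)\|_\cS\le C(1+\|y\|),\qquad y\in\cU(\log^2n).
\]
The first inequality shows that $\sup_t\E^*\|X^*_t\|^2$ is bounded. The second, with the ergodic theorem, shows that $\E^*\|\eps^*_1\|_\cS$ and then $\sup_t\E^*\|X^*_t\|_\cS$ are bounded. By the Markov and Cauchy--Schwarz inequalities,
\begin{align}\label{Eq:Stay}
\sup_t\p^*(X^*_t\notin\cW_n)\to0,\qquad\sup_t\E^*\|\tPsi(X^*_t)-\Psi(X^*_t)\|\to0.
\end{align}
Take i.i.d.\ pairs $(\eps^*_t,\tilde\eps_t)$ with $\tilde\eps_t\sim G$ and $\E^*\|\eps^*_t-\tilde\eps_t\|\to0$. Let $\tilde X_t=\Psi(\tilde X_{t-1})+\tilde\eps_t$, with an independent $\tilde X_0\sim\mu$. Then $\E^*\|X^*_t-\tilde X_t\|\le L\,\E^*\|X^*_{t-1}-\tilde X_{t-1}\|+o(1)$ uniformly in $t$. Hence
\begin{align}\label{Eq:Couple}
n^{-1}\sum_{t=0}^{n-1}\E^*\|X^*_t-\tilde X_t\|\to0.
\end{align}

\emph{Step 3: residuals in small balls.} For $j\in\cI_n$ let $a_j=\Psi(X_{j-1})-\Psi_b(X_{j-1})$, and let $\bar a$ be the mean of the $a_j$. Then $a_j$ is $\cF_{j-1}$-measurable and $\|a_j\|_\cE\le Cb$. Put $z_t=\Psi_b(X^*_{t-1})-\bar a$ if $X^*_{t-1}\in\cW_n$, and $z_t=\E\Psi(X_0)-\bar a$ otherwise. Then $z_t\in Cr_n\cE_1$. By Lemmas~\ref{L:Mallows} and~\ref{L:Pilot},
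\[
\tPsi(X^*_{t-1})+\eps'_j=z_t+a_j+\eps_j+\Oas(\delta_n),
\]
uniformly in $t$, in $j\in\cI_n$ and over all bootstrap paths.

Let $\{\zeta_i\}$ be a minimal $\delta_n$-net of $Cr_n\cE_1$ and let $\psi\in\{g_n,\chi_\rho\}$. Given $\cF_{j-1}$, the variable $\1{j\in\cI_n}\psi(\zeta_i+a_j+\eps_j)$ has size $CQ(h+\rho)=\cO(k_n/n)$. We apply Lemma~\ref{L:Bernstein}(i) with $u=\log N(\delta_n,Cr_n\cE_1)+2\log n=o(k_n)$ and obtain
\[
\max_i\Big\|\sum_{j\in\cI_n}\big(\psi(\zeta_i+a_j+\eps_j)-\bar\psi(\zeta_i+a_j)\big)\Big\|=o(k_n)\quad a.s.
\]
Choose $\zeta_i$ within distance $\delta_n$ of $z_t$. Use \eqref{Eq:Perturb} to replace $\tPsi(X^*_{t-1})+\eps'_j$ by $\zeta_i+a_j+\eps_j$, then apply the last display, and use \eqref{Eq:Perturb} again to return from $\zeta_i$ to $z_t$. This gives, uniformly in $t$, in the path and in $z\in\cE$,
\begin{align}\label{Eq:OneStep}
\big\|\E^*[g_n(X^*_t)\,|\,X^*_{t-1}]-f(x-z)I_n\big\|\le C\phi(h)\max_{j\in\cI_n}R_n(z_t+a_j,z)+o(\phi(h)).
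\end{align}

\emph{Step 4: conclusion.} Take $z=\Psi(\tilde X_{t-1})$ in \eqref{Eq:OneStep}. The law of $z$ is fixed and tight in $\cE$. If $X^*_{t-1}\in\cW_n$, then
\[
\|z_t+a_j-z\|_\cE\le C(b+\|X^*_{t-1}-\tilde X_{t-1}\|).
\]
Since $R_n$ is bounded, \eqref{Eq:Flat}, \eqref{Eq:Stay} and \eqref{Eq:Couple} show that the right side of \eqref{Eq:OneStep}, summed over $t$, has $\E^*$-expectation $o(k_n)$. By the ergodic theorem, $n^{-1}\sum_tf(x-\Psi(\tilde X_{t-1}))\to f_X(x)$ in $\p^*$-probability.

Finally, \eqref{Eq:OneStep} implies $\E^*\|g_n(X^*_t)\|^2\le C\E^*\Delta(X^*_t)=\cO(\phi(h))$. So the martingale $\sum_t(g_n(X^*_t)-\E^*[g_n(X^*_t)|X^*_{t-1}])$ has second moment $\cO(k_n)$. Comparison with \eqref{Eq:MeanB} gives $\Lambda_n(X^*)\to0$.
\end{proof}

In the setting of Theorem~\ref{T:General}, we average over the last $m$ resampled residuals at once.

\begin{proposition}\label{P:AveragesC}
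The conclusions of Proposition~\ref{P:AveragesB} also hold in the setting of Theorem~\ref{T:General}.
\end{proposition}
\begin{proof}
Choose $m=\cO(\ell_n)$ with $L^m\log^2n\le\delta_n$. Let $\rho=c\delta_n$, with a large nonrandom constant $c$. Since $\delta_n\ge n^{-1/2}$ and $\gamma_n^2/k_n\le2(k_n^{-1}+h^2)$, Condition (C2) gives
\begin{align}\label{Eq:Rates}
m=\cO(\log n),\qquad\gamma_n^2\,m\log n=o(k_n),\qquad\E\chi_{2\rho}(X_0)=o(F_x(h)/\gamma_n).
\end{align}

\emph{Step 1: perturbing the operator.} Let $\Gamma$ be a nonrandom $L$-Lipschitz map with $\|\Gamma-\Psi\|\le\delta_n$ on a set $\cW$ with $\mu(\cW)\ge1-\pi_n$. Let $Y^\Gamma=\Phi_\Gamma(\eps_1,\ldots,\eps_m)$. On the event that $X_0,\ldots,X_{m-1}\in\cW$ and $\|X_0\|\le\log^2n$, induction gives
\[
\|Y^\Gamma-X_m\|\le L^m\log^2n+\delta_n/(1-L)\le\rho.
\]
The complement of this event belongs to $\cF_{m-1}$ and has probability at most $m\pi_n+n^{-3}$. Moreover, $g_n(Y^\Gamma)$, $\chi_\rho(Y^\Gamma)$ and $g_n(X_m)$ vanish unless $\eps_m$ falls into one of two balls of radius $2h$ with $\cF_{m-1}$-measurable centers. So \eqref{Eq:Perturb} and (C2) yield, uniformly in $\Gamma$,
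\begin{align}\begin{split}\label{Eq:Population}
\|\E g_n(Y^\Gamma)-\E g_n(X_0)\|+\E\chi_\rho(Y^\Gamma)&\le C\big(\E\chi_{2\rho}(X_0)+m\pi_nQ(2h)+n^{-3}\big)\\&=o(F_x(h)/\gamma_n).
\end{split}\end{align}
As $\|g_n\|\le C\Delta$, it follows that $g_n(Y^\Gamma)$ and $\chi_\rho(Y^\Gamma)$ have size $CF_x(h)$.

\emph{Step 2: the observed series.} By \eqref{Eq:mdep}, $\max_{1\le t\le n}\|X_t-Y_t\|\le\rho$ with probability tending to one. Then $\sum_t\|g_n(X_t)-g_n(Y_t)\|\le C\sum_t\chi_\rho(Y_t)$, which is $o_p(k_n/\gamma_n)$ by \eqref{Eq:Population} with $\Gamma=\Psi$. The $m$-dependent sum $\sum_tg_n(Y_t)$ has mean $n\E g_n(X_0)+o(k_n/\gamma_n)$ and variance $\cO(mk_n)=o(k_n^2/\gamma_n^2)$. Hence $\Lambda_n(X)\to0$.

\emph{Step 3: replacing residuals by innovations.} Lemma~\ref{L:Mallows} applies by (C1). It gives the claim on $\mathrm d_2$, and $\max_{j\in\cI_n}\|\eps'_j-\eps_j\|=\Oas(\delta_n)$. Furthermore, $\|\tPsi(0)\|\le\|\Psi(x)\|+\|x\|+\delta_n$ and $\max_{1\le j\le n}\|\eps_j\|=\Oas(\log n)$. As $\tPsi$ is a contraction, almost surely all bootstrap paths stay in $U(0,\log^2n)$ for large $n$. Therefore
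\begin{align}\label{Eq:Oracle}
\|X^*_t-Y^*_t\|\le\rho\quad(m\le t\le n),\qquad\text{where }Y^*_t=\Phi_{\tPsi}(\eps_{J_{t-m+1}},\ldots,\eps_{J_t}).
\end{align}
Under $\p^*$, the sequence $(Y^*_t)$ is stationary and $m$-dependent.

\emph{Step 4: a $V$-statistic.} List the $\eps_j$, $j\in\cI_n$, in increasing order of $j$, followed by $\eps_{n+1},\eps_{n+2},\ldots$, and call this sequence $\xi_1,\xi_2,\ldots$. The selection is predictable. By Doob's optional skipping theorem the $\xi_i$ are i.i.d.\ with law $G$ and independent of $\cF_{n_0}$.

Condition on $\cF_{n_0}$, on the event that $\Gamma=\tPsi$ satisfies the assumptions of Step 1 with $\cW=\cW_n$. Let $\psi\in\{g_n,\chi_\rho\}$. If $|\cI_n|=N$, then
\[
\E^*\psi(Y^*_m)=N^{-m}\sum_{i_1,\ldots,i_m=1}^N\psi\big(\Phi_\Gamma(\xi_{i_1},\ldots,\xi_{i_m})\big).
\]
Restricting the average to distinct indices changes it by $\cO(m^2/N)$. Apply Lemma~\ref{L:Bernstein}(iii) with $p=CF_x(h)$ and $u=3\log n$ to each deterministic $N\in[n/4,n]$, and take a union bound. By the Borel--Cantelli lemma and \eqref{Eq:Rates},
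\[
\E^*\psi(Y^*_m)-\E\psi(Y^\Gamma)\big|_{\Gamma=\tPsi}=\Oas\Big(\frac{\sqrt{k_nm\log n}+m\log n}n\Big)=o(F_x(h)/\gamma_n).
\]
Combined with \eqref{Eq:Population}, this shows that almost surely
\[
\|\E^*g_n(Y^*_m)-\E g_n(X_0)\|+\E^*\chi_\rho(Y^*_m)=o(F_x(h)/\gamma_n).
\]
In view of \eqref{Eq:Oracle}, the argument of Step 2 now applies under $\p^*$ to $X^*_t$ and $Y^*_t$, $t\ge m$. The terms with $t<m$ contribute $\cO(m)=o(k_n/\gamma_n)$. Hence $\Lambda_n(X^*)\to0$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{T:Kernel} and~\ref{T:General}]
Apply Lemma~\ref{L:CLT} to $X$ with $\Gamma_n=\Psi$ and, for almost every realization of the data, to $X^*$ with $\Gamma_n=\tPsi$. By Propositions~\ref{P:AveragesB} and~\ref{P:AveragesC}, only the bound on $\tPsi-\Psi$ near $x$ remains to be checked. In both settings $\sqrt{k_n}\,\delta_n\le\gamma_n\delta_n/h\to0$. So the bound follows from \eqref{Eq:Range}, Lemma~\ref{L:Pilot} and (B3) in the first setting, and from (C1) in the second. This proves \eqref{Eq:Main}.

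The bounded Lipschitz metric metrizes weak convergence and is unchanged if both laws are shifted by $s_nB_n$. The Kolmogorov distance is unchanged by a common shift and rescaling. So the remaining claims follow from \eqref{Eq:Main} and P\'olya's theorem.
\end{proof}

\appendix
\section{Appendix}\label{S:App}

\begin{proof}[Proof of Proposition~\ref{P:KF}]
Besides the kernel condition (A1), we use the following consequences of the assumptions of Krebs and Franke (2018); see their Section 3, including their (3.1).
\begin{itemize}\setlength\itemsep{0em}
\item $x$, $X_t$ and $\eps_t$ lie in a linear space $\cS$ of Lipschitz functions, on which $\Psi$ is a contraction in the $L^2$-norm $\|\cdot\|$. For $y,z$ near $x$, $\Psi(z)-\Psi(y)=\mathrm d\Psi(y)(z-y)+\cO(\|z-y\|^{1+\alpha})$, with uniformly bounded linear maps $\mathrm d\Psi(y)$.
\item For $y,y'\in\cS$ and $r\to0$, we have $G(U(y,r))/\phi(r)\to f(y)$, $Q(r)=\cO(\phi(r))$, $f_X(y)=\E f(y-\Psi(X_0))>0$ and
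\begin{align}\label{Eq:Hoelder}
|G(U(y,r))-G(U(y',r))|\le C\phi(r)\|y-y'\|^\alpha.
\end{align}
\item $b\to0$, $h/b\to0$, $h\sqrt{n\phi(h)}\to L^*>0$, $\phi(h)\log^2n=o(\phi(b))$ and $b^{1+\alpha}\sqrt{n\phi(h)}\to0$.
\end{itemize}

\emph{Dimension.} Choose $y_0\in\cS$ with $f(y_0)>0$. By \eqref{Eq:Hoelder} there is a $\rho>0$ such that $G(U(y,r))\ge f(y_0)\phi(r)/2>0$ for all $y\in\cS\cap U(y_0,\rho)$ and all small $r$. If $\cS$ contained an infinite orthonormal sequence $(v_i)$, the balls $U(y_0+\rho v_i,r)$ with $r<\rho/2$ would be disjoint and have infinite total mass. Hence $q=\dim\cS<\infty$. Also $q\ge1$, because $\phi(h)/\phi(b)\to0$.

\emph{Density.} Let $v_q$ be the volume of the unit ball in $\R^q$. For a continuous, compactly supported $\psi$ on $\cS$, the integral $\int\psi(y)G(U(y,r))\,\mathrm dy$ equals both $v_qr^q(\int\psi\,\mathrm dG+o(1))$ and $\phi(r)(\int\psi f\,\mathrm dy+o(1))$. After rescaling $f$ and $\phi$, we may therefore assume that $\phi(r)=v_qr^q$ and that $f$ is the Lebesgue density of $G$. It is bounded and $\alpha$-H\"older, so (B2) holds with Lebesgue measure as $\nu$.

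The law $\mu$ has the positive $\alpha$-H\"older density $f_X$ and hence full support. As $\Psi(X_t)\in\cS$ a.s., continuity gives $\Psi(\cS)\subseteq\cS$. Now (B1) follows from the equivalence of norms on $\cS$. Under their (A2)(i) and (A4)(ii), the Lipschitz constant of the curve $X_t$ is a.s.\ bounded by a constant. A seminorm which is bounded on a dense subset of $\cS$ vanishes, so in that case all functions in $\cS$ are constant.

\emph{Bandwidths.} We have $h\asymp n^{-1/(q+2)}$ and $k_n\asymp h^{-2}$. Since $\int K(\|w\|)w\,\mathrm dw=0$ and $f_X$ is $\alpha$-H\"older, $\Psi_b-\Psi=\cO(b^{1+\alpha})$ uniformly near $x$, and $B_n=\cO(h^{1+\alpha})$. This gives (B3) and $s_nB_n\to0$.

Next, $\tau_n:=\log^2n/(nh^2\phi(b))\to0$. Put $\delta_n=h\tau_n^{1/4}$, and let $r_n\le\log n$ grow so slowly that $f_X\ge\tau_n^{1/2}$ within distance $1$ of $\cU(r_n)$. Then $np_n\delta_n^2\ge\log^2n$. As $b$, $\delta_n$ and $p_n$ are bounded below by powers of $n$, the first two bounds in (B4)(ii) hold with $\eta_n=n^{-C}$ for large $C$. Both log-covering numbers in (B4) are $\cO(\log n)$, and (B4) follows.
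\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:Pilot}]
\emph{Construction.} Write $\theta=\theta_n$ and $q_n=\theta^{-2}\log^3n$. Let $Ay_1,\ldots,Ay_M$ be a minimal $\theta$-net of $A\,U(0,\log^2n)$, so that $\pi_n=9Mq_n/n$. Put $S_i(r)=\{y:\|A(y-y_i)\|\le r\}$. Call $i$ \emph{active} if $X_t\in S_i(3\theta)$ for at least $q_n$ indices $0\le t<n_0$, and let $\hat v_i$ be the mean of the corresponding $X_{t+1}$. Let $\cW_n$ be the union of the active $S_i(3\theta)$.

For the active indices choose $v_i\in\cH$ such that
\[
\|v_i-v_l\|\le L\|A(y_i-y_l)\|\quad\text{and}\quad\|v_i-\hat v_i\|\le5\theta.
\]
By Kirszbraun's theorem there is an $L$-Lipschitz $\psi\colon\cH\to\cH$ with $\psi(Ay_i)=v_i$. Set $\tPsi=\psi\circ A$, or $\tPsi=0$ if no choice exists. To ensure measurability, we take the first admissible $(v_i)$ in a fixed countable dense subset of the set defined by the first constraint, and fix one extension for each element.

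\emph{Accuracy.} By optional skipping, the innovations which follow the visits to $S_i(3\theta)$ form the beginning of an i.i.d.\ sequence. Apply Lemma~\ref{L:Bernstein}(i) with $u=4\log n$ and a union bound over $i\le M\le n$ and over the number of visits. For all active $i$, the mean of these innovations is then $\Oas(\sqrt{\log n/q_n})=o(\theta)$. So, almost surely for large $n$, $\|\hat v_i-\Psi(y_i)\|\le4\theta$. By \eqref{Eq:Weak} an admissible choice exists, and $\|v_i-\Psi(y_i)\|\le9\theta$. Hence $\|\tPsi-\Psi\|\le15\theta$ on $\cW_n$.

\emph{The set $\cW_n$.} Call $i$ \emph{heavy} if $\mu(S_i(\theta))\ge8q_n/n$, and let $S(r)$ be the union of the heavy $S_i(r)$. Then
\[
\mu(\cH\setminus S(\theta))\le8Mq_n/n+\p(\|X_0\|>\log^2n)\le\pi_n.
\]
Choose $m=\cO(\log n)$ with $nL^m\le\theta$, so that $\|X_t-Y_t\|\le\theta$ except with probability $\cO(e^{-cn})$. For heavy $i$, the number of $0\le t<n_0$ with $Y_t\in S_i(2\theta)$ has mean at least $3q_n$. As $m\log n=o(q_n)$, Lemma~\ref{L:Bernstein}(ii) shows that, almost surely for large $n$, all heavy indices are active. Then $S(3\theta)\subseteq\cW_n$, and $\mu(\cH\setminus\cW_n)\le\pi_n$.

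Since $\p(Y_t\in S(2\theta))\to1$, the same lemma gives $|\cI_n|\ge n/4$. Finally, for $y\in U(x,h)$ the set $\{z:\|A(z-y)\|\le\theta\}$ has mass greater than $\pi_n$. So it meets $S(\theta)$, and $y\in S(2\theta)\subseteq\cW_n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:Gauss}]
Let $\phi(r)=G(U(0,r))$ and $a=1/(\beta-1/2)$. We use standard facts on Gaussian measures; see Bogachev (1998) and Li and Shao (2001). By Anderson's inequality $Q=\phi$. The function $\log\phi$ is concave, $-\log\phi(r)\asymp r^{-a}$ as $r\to0$, and
\begin{align}\label{Eq:Shift}
G(U(w,r))\ge\exp(-C\|w\|_{\cH^\beta}^2)\,\phi(r),\qquad w\in\cH^\beta.
\end{align}
We also use that the unit ball of $\cH^s$ has log-covering number $\cO(r^{-1/s})$ in $\cH$.

(i) Take $\cE=\cH^{2\beta}$ and $\nu=G$. Choose $0<s<\beta-1/2$ with $2\vartheta(\beta-s)<s$, which is possible since $\vartheta<\beta-1/2$. Fernique's theorem gives (B1). The operator $\cC^{-1}\colon\cE\to\cH$ is bounded, and the Cameron--Martin formula reads
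\[
G(y+S)=f(y)\int_S\exp(-\langle\cC^{-1}y,w\rangle)\,G(\mathrm dw),\qquad f(y)=\exp(-\langle\cC^{-1}y,y\rangle/2).
\]
This proves (B2). It follows that $h\asymp(\log n)^{-1/a}=o(b)$, and (B3) holds because $\|\Psi_b-\Psi\|\le b$.

Put $\delta_n=h/(\log n\log\log n)$. By concavity,
\[
\log\phi(h+c\delta_n)-\log\phi(h-c\delta_n)\le C(\delta_n/h)\,|\log\phi(h/2)|\to0.
\]
Moreover, $\log N(\delta_n,cr_n\cE_1)\le(\log n)^{(\beta+1/2)/(2\beta)+o(1)}=o(\log n)$. This is (B4)(i).

Let $y\in\cU(r_n)$ and $D=\lceil(4r_n/b)^{1/s}\rceil$. Then $\|y-P_Dy\|\le b/4$ and $\|P_Dy\|_{\cH^\beta}\le r_nD^{\beta-s}$. With probability at least $1/2$, $\Psi(X_{-1})$ lies in a fixed ball of $\cH^\beta$. So \eqref{Eq:Shift} gives
\[
-\log F_y(b/2)\le C\big(r_n^2D^{2(\beta-s)}+b^{-a}\big)=o(\log n).
\]
For $y\in U(x,h)$ we have $F_y(b)\ge F_x(b/2)$. Hence $p_n=n^{-o(1)}$. Conditioning on $X_{-1}$ and on all coordinates of $\eps_0$ but the first gives $\p(|\,\|X_0-y\|-b\,|\le3\eta)\le C\sqrt\eta$ for all $y$ and $\eta\le b/3$. With $\eta_n=n^{-s/2}$ we have $\log N(\eta_n,\cV_n)\le n^{1/2+o(1)}$, and (B4)(ii) follows.

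(ii) We need two estimates. First, for all $R,\tau>0$ and all small $\theta$,
\begin{align}\label{Eq:WeakBall}
\inf_{\|y\|\le R}\p(\|A(X_0-y)\|\le\theta)\ge\exp(-\theta^{-\tau}).
\end{align}
Indeed, with probability at least $1/2$ the norm of $w=y-\Psi(X_{-1})$ is bounded by a constant. Let $D=\lceil\theta^{-\tau/(4\beta)}\rceil$. For such $w$, the independent events $\|P_D(\eps_0-w)\|\le\theta/2$ and $\|(I-P_D)\eps_0\|\le1$ imply $\|A(\eps_0-w)\|\le\theta$. The first has probability at least $\exp(-CD^{2\beta}-CD\log(D/\theta))$, and the second at least $1/2$. This proves \eqref{Eq:WeakBall}.

Second, for large $n$, $r\le1$ and $0<\rho\le(\log n)^{-4\beta-2}$,
\begin{align}\label{Eq:Shell}
F_x(r+\rho)\le\big(1+\rho(\log n)^{4\beta+2}\big)F_x(r)+n^{-3}.
\end{align}
It suffices to prove this with $G(U(y,\cdot))$ in place of $F_x$, for arbitrary $y$. Let $D=\lceil4\log n\rceil$. The set of $z$ with $\|P_D(z-y)\|\le\sqrt{\lambda_D}/e$ has $G$-measure at most $e^{-D}\le n^{-4}$, and so has the set of $z$ with $\|z\|>\log n$. To the remaining points of $U(y,r+\rho)$ apply the map
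\[
z\mapsto z-\tau P_D(z-y),\qquad\tau=3e^2\rho/\lambda_D.
\]
It reduces $\|z-y\|^2$ by at least $3\rho$, so the image lies in $U(y,r)$. It acts only on the first $D$ coordinates, has Jacobian $(1-\tau)^D$, and changes their log-density by at most $C\tau\lambda_D^{-1}\log n$. The measure therefore decreases by a factor of at most $\exp(C\rho(\log n)^{4\beta+1})$. This proves \eqref{Eq:Shell}.

By \eqref{Eq:Weak},
\[
\p(\|A(X_0-y_0)\|\le h/2)\;G\big(U(x-\Psi(y_0),h/2)\big)\le F_x(h)\le\phi(h).
\]
With \eqref{Eq:Shift} and \eqref{Eq:WeakBall} this gives $-\log F_x(h)\asymp h^{-a}$. Hence $h\asymp(\log n)^{1/2-\beta}$, and $Q(2h)\le n^{-c}$ for some $c>0$.

Projecting onto $\lceil\sqrt{\log n}\rceil$ coordinates shows that $\log N(\theta_n,A\,U(0,\log^2n))=o(\log n)$. So $\pi_n=n^{-1+o(1)}$, and Proposition~\ref{P:Pilot} applies by \eqref{Eq:WeakBall} with $\tau<1/c_3$. We have $\ell_n=\cO(\log\log n)$, so the first part of (C2) follows from $c_1>1$ and $\beta>1$. In the second part, $\gamma_n\le2(\log n)^{c_2/2}$. The first two terms are negligible for large $c_3$ by \eqref{Eq:Shell}, and the third is at most $n^{-c+o(1)}$. Thus (C2) holds.

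For the last claim take $x=0$, $A=P_1$ and $\Psi(y)=L\min(|\langle y,e_1\rangle|,1)\,e_1$. Let $\rho=(\log n)^{-4\beta-3}$ and $S=\{y\in U(0,h):|\langle y,e_1\rangle|\le\rho\}$. The first coordinate of $X_0$ is independent of the others and has a positive continuous density, so $\mu(S+3\rho e_1)\sim\mu(S)$. These two sets are disjoint and lie in $U(0,h+3\rho)$. By \eqref{Eq:Shell}, $\mu(S)\le(1/2+o(1))F_x(h)$. Consequently $\|B_n\|\ge LK(1)\rho/3$, and $s_n\|B_n\|\to\infty$ if $k_n\ge(\log n)^{8\beta+7}$.
\end{proof}

\section*{References}
\begin{description}\setlength\itemsep{0em}\small
\item Aza\"is, J.-M. and Fort, J.-C. (2013). Remark on the finite-dimensional character of certain results of functional statistics. \emph{C. R. Math.} 351, 139--141.
\item Bickel, P. J. and Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. \emph{Ann. Statist.} 9, 1196--1217.
\item Bogachev, V. I. (1998). \emph{Gaussian Measures}. American Mathematical Society.
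\item Bosq, D. (2000). \emph{Linear Processes in Function Spaces}. Springer.
\item Ferraty, F., Van Keilegom, I. and Vieu, P. (2010). On the validity of the bootstrap in non-parametric functional regression. \emph{Scand. J. Statist.} 37, 286--306.
\item Ferraty, F., Van Keilegom, I. and Vieu, P. (2012). Regression when both response and predictor are functions. \emph{J. Multivariate Anal.} 109, 10--28.
\item Ferraty, F. and Vieu, P. (2006). \emph{Nonparametric Functional Data Analysis}. Springer.
\item Franke, J., Kreiss, J.-P. and Mammen, E. (2002). Bootstrap of kernel smoothing in nonlinear time series. \emph{Bernoulli} 8, 1--37.
\item Franke, J. and Nyarige, E. G. (2019). A residual-based bootstrap for functional autoregressions. arXiv:1905.07635.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.
\item H\"ormann, S. and Kokoszka, P. (2010). Weakly dependent functional data. \emph{Ann. Statist.} 38, 1845--1884.
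\item Krebs, J. T. N. (2018). The bootstrap in kernel regression for stationary ergodic data when both response and predictor are functions. arXiv:1806.10196.
\item Krebs, J. T. N. and Franke, J. E. (2018). The autoregression bootstrap for kernel estimates of smooth nonlinear functional time series. arXiv:1811.06172.
\item Li, W. V. and Shao, Q.-M. (2001). Gaussian processes: inequalities, small ball probabilities and applications. \emph{Handbook of Statistics} 19, 533--597.
\item Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1679--1706.
\item Politis, D. N. and Wu, K. (2023). Multi-step ahead prediction intervals for non-parametric autoregressions via bootstrap: consistency, debiasing and pertinence. arXiv:2311.00294.
\item Schick, A. and Wefelmeyer, W. (2004). Estimating invariant laws of linear processes by $U$-statistics. \emph{Ann. Statist.} 32, 603--632.
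\item Suzuki, S. and Terada, Y. (2026). Exponential mixing properties of nonlinear functional autoregressive models. arXiv:2605.25633.
\item Zhu, T. and Politis, D. N. (2017). Kernel estimates of nonparametric functional autoregression models and their bootstrap approximation. \emph{Electron. J. Stat.} 11, 2876--2906.
\end{description}

\end{document}
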